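# INADMISSIBILITY OF THE PRINCIPAL COMPONENT ESTIMATOR IN FUNCTIONAL LINEAR REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Presmoothing was introduced in the functional linear model to improve on the estimator based on functional principal components analysis (FPCA). We ask whether an improvement can hold for all values of the parameters at a fixed sample size. Perturbing the retained eigenvalues never achieves this. For Gaussian curves, however, a slight shrinkage combined with a small contribution from the discarded components does. For every sample size $n$ and every number of components $1\le k\le n-2$, the resulting linear estimator has strictly smaller prediction and estimation risks than FPCA, whatever the slope, the noise variance and the unknown covariance operator. Among spectral estimators, the range of $k$ and the order $n^{-1/3}$ of the gain are optimal. A thresholded version is never worse than FPCA for estimation, and is consistent even when $k$ is fixed.

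**Key words and phrases:** Admissibility, ancillarity paradox, eigenvector moment flow, functional linear regression, presmoothing, principal component regression.

## 1. Introduction

When the predictor in a regression is a curve, least squares must be regularized. The most common remedy is to regress on a few principal components. Let $H$ be a real separable Hilbert space of infinite dimension, and consider
$$Y=\langle\theta,X\rangle+\epsilon,\tag{1.1}$$
where $X$ is a centred random element of $H$ and $\theta\in H$ is unknown. The FPCA estimator of $\theta$ is consistent (Cardot, Ferraty and Sarda (1999)) and attains optimal rates (Cai and Hall (2006), Hall and Horowitz (2007)) when the number of components is suitably chosen.

Ferraty, González-Manteiga, Martínez-Calvo and Vieu (2012) sought to reduce its mean square errors by presmoothing, which amounts to adding a constant to the retained eigenvalues. They obtained an asymptotic, second order gain in estimation for a fixed $\theta$. For prediction, the sign of the effect depends on a bias term. This leaves open whether any estimator is always better than FPCA.

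Later comparisons are up to constants, or asymptotic. Dhillon, Foster, Kakade and Ungar (2013) showed that, in fixed design, principal component regression is within a factor four of ridge regression. For Gaussian designs with bounded signal-to-noise ratio, Kim, Fu, Bartlett, Lee and Wu (2026) showed that, optimally tuned, it is within a constant factor of every monotone spectral filter. They call it admissible in that sense. Green and Romanov (2024), Lecoiu, Mukherjee and Sur (2026) and Zhao (2026) compare it with other spectral rules in particular high-dimensional regimes. Chakraborty and Panaretos (2016) improved on the Tikhonov estimator for sufficiently large samples. Exact domination under a random Gaussian design is classical for untruncated least squares (Stein (1960), Baranchik (1973)), where it uses nonlinear shrinkage and at least three predictors. We know of no such result for the truncated estimator.

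We show that FPCA is inadmissible in the exact sense, even with one component, and that it is beaten by an estimator linear in the responses. A heuristic calculation explains why. Take a two-dimensional design, and replace the FPCA weights $(1,0)$ on the two sample components by $(1-s,\eta)$. Ignoring constants, the variance changes by $(\eta^2-s)/n$. The delicate case for the bias is that of a slope along the first population eigenfunction. The sample eigenfunctions are tilted by an angle of order $n^{-1/2}$, so part of this slope leaks into the discarded component. The squared bias then changes by $s^2+s/n-\eta/n$. Both changes can be negative if $\eta$ is of order $n^{-1/3}$ and $s$ is of order $n^{-2/3}$.

The difficulty is to make this exact for every $n$ and every covariance operator, since the prediction loss itself depends on that unknown operator. Our main tool is an ordering property of sample eigenfunctions (Lemma A.1). Together with eigenvalue interlacing, it determines the sign of the decisive cross term.

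Section 2 fixes notation and shows that perturbing eigenvalues is not enough. Section 3 contains the domination theorem and its sharpness. Section 4 turns the uniform gain into a large one. Comments are in Section 5, and the Appendix gathers the proofs and technical lemmas.

## 2. Functional Linear Model and FPCA

Let $(X_l,Y_l)$, $l=1,\dots,n$, be independent copies of $(X,Y)$. The covariance operator $\Gamma$ of $X$ has positive eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. We complete its eigenfunctions to an orthonormal basis $(v_i)$, with $\lambda_i=0$ for the added vectors. The integer $k\geq1$ is the number of retained components. Throughout we assume the following.

(H.1) $X$ is centred Gaussian, and the rank of $\Gamma$ exceeds $k$.

(H.2) $E(\epsilon\mid X)=0$ and $E(\epsilon^2\mid X)=\sigma^2\in(0,\infty)$.

The rank may be finite, so multivariate principal component regression is included. There is no condition on the decay or spacing of the eigenvalues, or on the smoothness of $\theta$.

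Put $\Gamma_nh=n^{-1}\sum_l\langle X_l,h\rangle X_l$ and $\Delta_nh=n^{-1}\sum_l\langle X_l,h\rangle Y_l$. Let $(\hat\lambda_j,\hat v_j)$ be the ordered eigenelements of $\Gamma_n$; its positive eigenvalues are almost surely simple. Write $\hat\lambda=(\hat\lambda_1,\dots,\hat\lambda_n)$ and $\hat b_j=\Delta_n\hat v_j/\hat\lambda_j$. A *spectral estimator* is one of the form
$$\hat\theta_w=\sum_{j:\hat\lambda_j>0}w_j(\hat\lambda)\,\hat b_j\hat v_j,$$
with Borel weights $w_j$. The presmoothed estimator of Ferraty et al. (2012),
$$\hat\theta_k^{\alpha}=\sum_{j\le k}\frac{\Delta_n\hat v_j}{\hat\lambda_j+\alpha}\,\hat v_j,\qquad\alpha\ge0,\tag{2.1}$$
is of this form. The FPCA estimator is $\hat\theta_k=\hat\theta_k^0$.

For $\kappa\in\{0,1\}$, and with $\Gamma^0=I$, set
$$\|h\|_\kappa^2=\langle\Gamma^\kappa h,h\rangle,\qquad R_\kappa(\hat\theta)=E\|\hat\theta-\theta\|_\kappa^2.$$
Thus $R_0$ is the estimation risk, and $\sigma^2+R_1$ is the mean square error in predicting a new response. Both risks of (2.1) are finite when $k\le n-2$. Indeed, $n\hat\lambda_k/\lambda_k$ is at least the smallest eigenvalue of a standard $k\times k$ Wishart matrix with $n$ degrees of freedom.

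**Theorem 1.** *Fix $\Gamma$, $\sigma^2$, $\kappa$ and $k\le n-2$. Suppose that $w_j=0$ for $j>k$ and that $\hat\theta_w$ is not almost surely equal to $\hat\theta_k$. Then there is an $i$ such that $R_\kappa(\hat\theta_w)>R_\kappa(\hat\theta_k)$ whenever $\theta$ is a sufficiently large multiple of $v_i$.*

In particular, no $\alpha>0$, fixed or computed from $\hat\lambda$, makes (2.1) uniformly better than FPCA.

**Remark 1.** Conditionally on the curves, no linear estimator improves on $\hat\theta_k$ for all $\theta$. It would have to be unbiased, in the seminorm $\|\cdot\|_\kappa$, on the span of $\hat v_1,\dots,\hat v_k$, and the Gauss–Markov theorem would apply. The improvement below therefore comes from averaging over the design. It is an ancillarity paradox in the spirit of Brown (1990).

## 3. Presmoothing with the Discarded Components

The amount of smoothing is governed by a statistic $\rho$ with the following property.

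(H.3) $\rho$ is a function of $\hat\lambda$, Lipschitz with constant $2$ for the maximum norm, and
$$0\le\rho\le\min(\hat\lambda_k-\hat\lambda_{k+1},\ \hat\lambda_{k+1}-\hat\lambda_n).$$

The default choice is the upper bound, which is almost surely positive when $k\le n-2$. For a constant $c>0$, put
$$t=\operatorname{tr}\Gamma_n+n\alpha,\qquad r=\rho/t\le1,\qquad \eta=c^2r^{25}n^{-1/3},\qquad s=c^3r^{47}n^{-2/3},$$
and define
$$\tilde\theta_k^{\alpha}=(1-s)\Big(\hat\theta_k^{\alpha}+\frac{\eta}{t}\sum_{j>k}(\Delta_n\hat v_j)\,\hat v_j\Big).\tag{3.1}$$
We write $\tilde\theta_k=\tilde\theta_k^0$. This is a spectral estimator with nonincreasing weights, and it does not involve $\sigma^2$.

**Remark 2.** For $\alpha=0$, the bracket in (3.1) is one gradient step for least squares, started at $\hat\theta_k$. The factor $1-s$ inflates each eigenvalue in proportion to its size. It corresponds to presmoothing each score with a bandwidth proportional to its standard deviation.

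### 3.1. Domination

**Theorem 2.** *There is an absolute constant $c\in(0,1/2]$ with the following property. Under (H.1)–(H.3), for all $n\ge3$, $1\le k\le n-2$, $\alpha\ge0$, $\theta$, $\sigma^2$ and $\Gamma$, and for both $\kappa=0$ and $\kappa=1$,*
$$R_\kappa(\tilde\theta_k^\alpha)\le R_\kappa(\hat\theta_k^\alpha)-\frac{\sigma^2}{2n}\,E\Big(s\sum_{j\le k}\frac{\hat\lambda_j\|\hat v_j\|_\kappa^2}{(\hat\lambda_j+\alpha)^2}\Big).\tag{3.2}$$
*With the default $\rho$, both risks are strictly reduced at every parameter value. Hence the FPCA estimator and all its presmoothed versions are inadmissible.*

This value of $c$ is fixed from now on. The freedom in (H.3) lets us also treat the rules that choose $k$ from the eigenvalues, such as a threshold or a percentage of explained variance.

**Corollary 1.** *Let $\hat k$ be a Borel function of $\hat\lambda$ such that $\{\hat k=k\}$ has nonempty interior for some $1\le k\le n-2$. There is a spectral estimator whose two risks are strictly smaller than those of $\hat\theta_{\hat k}^{\alpha}$ for all $\theta$, all $\sigma^2$ and all $\Gamma$ of infinite rank.*

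The range of $k$ in Theorem 2 cannot be enlarged to $k=n-1$.

**Theorem 3.** *Let $k=n-1$ and fix $\kappa$. If $R_\kappa(\hat\theta_w)\le R_\kappa(\hat\theta_k)$ for all $\theta$, $\sigma^2$ and $\Gamma$, then $\hat\theta_w=\hat\theta_k$ almost surely.*

### 3.2. Size of the gain

In the remaining theorems $\rho$ takes its default value and $\alpha=0$.

**Theorem 4.** *Fix $k$, $\kappa$ and $\Gamma$ with $\lambda_k>\lambda_{k+1}$. There is a constant $C_\Gamma$, depending only on these, for which the following hold.*

(i) *For each $\theta$ and $\sigma^2$, and all large $n$,*
$$R_\kappa(\hat\theta_k)-R_\kappa(\tilde\theta_k)\ge C_\Gamma^{-1}\Big(n^{-1/3}\sum_{j>k}\lambda_j^{1+\kappa}\langle\theta,v_j\rangle^2+\sigma^2n^{-5/3}\Big).$$

(ii) *For all large $n$, every spectral estimator with $R_\kappa(\hat\theta_w)\le R_\kappa(\hat\theta_k)$ for all $\theta$ and $\sigma^2$ satisfies*
$$R_\kappa(\hat\theta_k)-R_\kappa(\hat\theta_w)\le C_\Gamma\big(n^{-1/3}\|\theta\|^2+\sigma^2n^{-5/3}\big).$$

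**Remark 3.** In (ii) the weights may be tailored to $\Gamma$. Not knowing $\Gamma$ therefore costs nothing in either exponent.

## 4. Recovering the Discarded Components

The margin in (3.2) is small. It can nevertheless pay for testing every discarded component, because the critical value depends only on its logarithm. We use hard thresholding, as in Donoho and Johnstone (1994). Let
$$\Lambda_j=C_0\log\frac{nt}{r\hat\lambda_j}.$$
Obtain $\theta_k^*$ from $\tilde\theta_k$ by replacing the coefficient of $\hat v_j$ with $\hat b_j$, for every $j>k$ such that $\hat\lambda_j>0$ and
$$n\hat\lambda_j\hat b_j^{\,2}>\Lambda_j\,\frac1n\sum_{l=1}^nY_l^2.\tag{4.1}$$
Write $E_{\mathcal X}$ for expectation given the curves.

**Theorem 5.** *Suppose that $\epsilon$ is Gaussian and independent of $X$. There are absolute constants $C_0$ and $C$ such that, for all $1\le k\le n-2$, $\theta$, $\sigma^2$ and $\Gamma$,*
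$$R_0(\theta_k^*)<R_0(\hat\theta_k).$$
*Moreover, for every $k'\ge k$ with $\hat\lambda_{k'}>0$,*
$$E_{\mathcal X}\|\theta_k^*-\theta\|^2\le C\Lambda_{k'}\frac{\sigma^2+\langle\Gamma_n\theta,\theta\rangle}{n}\sum_{j\le k'}\frac1{\hat\lambda_j}+C\Big\|\theta-\sum_{j\le k'}\langle\theta,\hat v_j\rangle\hat v_j\Big\|^2.\tag{4.2}$$

**Remark 4.** For a bounded signal-to-noise ratio, the right side of (4.2) is the conditional error of $\hat\theta_{k'}$, up to a logarithmic factor. Suppose that $k$ is fixed, $\lambda_k>\lambda_{k+1}$ and $\Gamma$ is injective. Let $n\to\infty$, and then $k'\to\infty$ along indices with $\lambda_{k'}>\lambda_{k'+1}$. This shows that $\theta_k^*\to\theta$ in probability for every $\theta\in H$. If $\theta$ involves finitely many eigenfunctions, the squared error is $O_P(n^{-1}\log n)$. By contrast, $\hat\theta_k$ is inconsistent unless $\theta$ lies in the span of $v_1,\dots,v_k$.

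## 5. Comments

A uniform improvement on FPCA exists at every sample size, for prediction as well as estimation. A spectral estimator that achieves it must use the components that FPCA discards.

The constant $c$ and the powers of $r$ were chosen to keep the proof short. They make (3.1) numerically very close to (2.1), and they are not a practical tuning recommendation. We have not treated non-Gaussian curves, or values of $k$ selected from the responses. Theorem 5 concerns estimation only.

## Appendix

Define $Z:H\to\mathbb R^n$ by $Zh=n^{-1/2}(\langle X_l,h\rangle)_{l\le n}$, and put $y=n^{-1/2}(Y_l)_{l\le n}$. The vectors $x_i=Zv_i$ are independent $N(0,\lambda_iI/n)$. The matrix
$$K=ZZ^*+\alpha I=\sum_ix_ix_i'+\alpha I$$
has trace $t$, eigenvalues $\mu_j=\hat\lambda_j+\alpha$, and unit eigenvectors $u_j$ with $Z^*u_j=\hat\lambda_j^{1/2}\hat v_j$.

A spectral estimator equals $Z^*F_wy$, where $F_w=\sum_jw_j\hat\lambda_j^{-1}u_ju_j'$. Put
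$$W=Z^*F_wZ,\qquad L=Z\Gamma^\kappa Z^*,\qquad\gamma_j=\|\hat v_j\|_\kappa^2.$$
By (H.2),
$$R_\kappa(\hat\theta_w)=E\|(I-W)\theta\|_\kappa^2+\frac{\sigma^2}{n}V(w),\qquad V(w)=E\operatorname{tr}(F_wLF_w)=E\sum_j\frac{w_j^2\gamma_j}{\hat\lambda_j}.\tag{A.1}$$
At $\theta=v_i$, and with the convention $0^0=1$, the first term is
$$B_i(w)=E\Big\{\lambda_i^\kappa(1-x_i'F_wx_i)^2+\sum_{j\ne i}\lambda_j^\kappa(x_j'F_wx_i)^2\Big\}.\tag{A.2}$$
For bounded weights the first term of (A.1) equals $\sum_i\langle\theta,v_i\rangle^2B_i(w)$. The cross terms vanish because changing the sign of one $x_i$ preserves both $K$ and the joint law.

We write $B_i$ and $V$ for the values belonging to (2.1). A risk inequality valid for all $\theta$ implies the same inequality for $V$ and for each $B_i$: take $\theta=0$, or a large multiple of $v_i$. Unless stated otherwise, $C$ denotes absolute constants that do not depend on $c$.

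### A.1. Proof of Theorem 1

Let $\alpha=0$. Taking a trace gives, for any weights,
$$\sum_i\{B_i(w)-B_i\}=E\sum_{j:\hat\lambda_j>0}\{(1-w_j)^2-1_{\{j>k\}}\}\gamma_j.\tag{A.3}$$
Sum and expectation can be exchanged. Indeed, the negative parts of the integrands on the left add up to at most $\operatorname{tr}\Gamma$ if $\kappa=1$, and to at most $n$ if $\kappa=0$.

Under the hypotheses, the right side is $E\sum_{j\le k}(1-w_j)^2\gamma_j>0$. So $B_i(w)>B_i$ for some $i$. The result follows from (A.1), since $V<\infty$. ∎

### A.2. Proofs of Theorem 2 and Corollary 1

Put $F=\sum_{j\le k}\mu_j^{-1}u_ju_j'$ and $\Pi=\sum_{j>k}u_ju_j'$. The two estimators are $Z^*Fy$ and $Z^*\tilde Fy$, where
$$\tilde F=(1-s)(F+\eta\Pi/t).$$
Note that $s\le1/8$, $\eta\le1/4$ and $\eta^2=csr^3$. The estimators coincide where $r=0$. Tildes will mark the quantities belonging to (3.1).

*Step 1: reduction to finite rank.* Take increasing sets of $N$ basis vectors that exhaust the basis. Let $\Gamma^{(N)}$ have eigenvalues $\lambda_i+N^{-2}$ on these vectors and $0$ on the others. Building all designs from the same standard normal vectors, we have $Z^{(N)}\to Z$ in probability in Hilbert–Schmidt norm.

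Consider the difference of the two conditional risks given the curves, and the integrand in (3.2). Both are continuous in $(Z,\Gamma^\kappa)$ on $Z\ne0$. This is clear where $r>0$, since there is then a gap at $k$. Since $\mu_k\ge rt$, both are bounded by a constant, independent of $N$, times
$$s+\eta+(ks/r+\eta^2)/t.$$
This gives continuity where $r=0$. It also gives domination, because $t\ge\lambda_1\chi_n^2/n$ for large $N$, and $n\ge3$.

It therefore suffices to prove (3.2) when $\Gamma$ has finite rank $N\ge n+2$. Components of $\theta$ in the kernel of $\Gamma$ contribute equally to both risks and can be ignored.

*Step 2: variance.* By Lemma A.1, $E(L\mid K)=\sum_jd_j\mu_ju_ju_j'$ with $d_1\ge\dots\ge d_n\ge0$. Now
$$\frac{\eta^2}{t^2}\sum_{j>k}d_j\mu_j\le\frac{\eta^2d_k}{t}\le\frac s2\sum_{j\le k}\frac{d_j}{\mu_j}.$$
Since $(1-s)^2\le1-s$, it follows that $\tilde V-V\le-\tfrac12E\{s\operatorname{tr}(FLF)\}$. This is the margin in (3.2). It remains to prove $\tilde B_i\le B_i$ whenever $\lambda_i>0$.

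*Step 3: removing one coordinate.* Fix such an $i$, and write $x=x_i$, $\lambda=\lambda_i$ and $A=K-xx'$. Let $\nu_1>\dots>\nu_n>0$ be the eigenvalues of $A$, and work in its eigenbasis. The coordinates $\xi_l$ of $x$ are independent $N(0,\lambda/n)$, and independent of $A$.

Apply Lemma A.1 to the vectors $x_j$, $j\ne i$, with $\psi(u)=u^\kappa$. From now on $d_1\ge\dots\ge d_n\ge0$ denote the resulting functions of $A$. By (A.2),
$$B_i=E\Big\{\lambda^\kappa(1-x'Fx)^2+\sum_ld_l\nu_l(Fx)_l^2\Big\},$$
and the same formula holds for $\tilde B_i$ with $\tilde F$. Put
$$p=x'Fx,\quad q=1-p,\quad\zeta=|\Pi x|^2,\quad\omega=|x|^2,\quad U=x'Ax,\quad m=\min(\xi_k^2,\xi_n^2),$$
$$S=\sum_ld_l\nu_l(Fx)_l^2,\qquad S'=\sum_ld_l\nu_l(\Pi x)_l^2,\qquad G=-\sum_ld_l\nu_l(Fx)_l(\Pi x)_l.$$

We have $1-x'\tilde Fx=q-e+sp$, where $e=(1-s)\eta\zeta/t$ lies in $[0,q]$ by Lemma A.2(a). Hence
$$(1-x'\tilde Fx)^2-q^2\le-qe+2spq+s^2p^2\le-\frac{\eta q\zeta}{2t}+\frac{2sU}{r^2t^2}+\frac{s^2\omega}{rt}.\tag{A.4}$$
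Next, $G\ge0$ by Lemma A.2(c). Together with Lemma A.2(b), this gives
$$(1-s)^2\Big(S-\frac{2\eta G}{t}+\frac{\eta^2S'}{t^2}\Big)-S\le-\frac{sS}{2}-\frac{\eta G}{t}+\frac{\eta^2d_kU}{t^2}.\tag{A.5}$$

*Step 4: averaging.* Both $d_k$ and $t$ are functions of $(A,\omega)$. So Lemma A.3(a) and Lemma A.2(b) give
$$E\frac{\eta^2d_kU}{t^2}\le Cc^4n^{-2/3}E\frac{r^{48}d_k\xi_k^2}{t}\le4Cc\,E(sS).$$
For small $c$, the first and last terms on the right of (A.5) therefore have a nonpositive sum in expectation. Define
$$J(b)=E\frac{r^b\omega}{t},\qquad J^*(b)=E\Big\{\min\Big(1,\frac{d_k}{\lambda^\kappa}\Big)\frac{r^b\omega}{t}\Big\}.$$
Both are nonincreasing in $b$.

By Lemma A.3(b), the positive terms in (A.4) have expectation at most
$$Cc^3n^{-5/3}J(43)+c^6n^{-4/3}J(93)\le Cc^3n^{-4/3}J(43).\tag{A.6}$$
For the negative terms, combine the two lower bounds of Lemma A.2(c) with Lemma A.3(c) at $b=30$ and Lemma A.3(d) at $b=34$. This yields
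$$E\frac{\eta(\lambda^\kappa q\zeta+G)}{2t}\ge C^{-1}c^2\lambda^\kappa n^{-4/3}\{J^*(34)+n^{-1}J(42)\}.\tag{A.7}$$
By Lemma A.4, the expression in braces is at least $C^{-1}J(43)$. From (A.4)–(A.7),
$$\tilde B_i-B_i\le(Cc^3-C^{-1}c^2)\lambda^\kappa n^{-4/3}J(43).$$
This is nonpositive for a sufficiently small absolute constant $c$, which proves Theorem 2.

For Corollary 1, take $1\le k\le n-2$. Let $\rho_k$ be the minimum of the default $\rho$ and the distance, in maximum norm, from $\hat\lambda$ to $\{\hat k\ne k\}$. It satisfies (H.3) and vanishes off $\{\hat k=k\}$.

Use (3.1) with $\rho_k$ on $\{\hat k=k\}$, and leave the estimator unchanged for the other values of $\hat k$. The change in loss is the sum over $k$ of the changes covered by Theorem 2. In infinite rank the risks are finite and $\hat\lambda$ has full support, so at least one of the margins is positive. ∎

### A.3. Proof of Theorem 3

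We use the fact that many weak predictors act as a ridge penalty (Kobak, Lomond and Sanchez (2020)). Fix $\beta>0$. Let $\Gamma$ have $k$ eigenvalues equal to $n$, followed by $d$ eigenvalues equal to $n\beta/d$. With $\Xi=(x_1,\dots,x_k)$,
$$K=\Xi\Xi'+\beta\Omega_d,$$
where $d\Omega_d$ is an independent standard Wishart matrix. As $d\to\infty$, $K\to K_0=\Xi\Xi'+\beta I$ in probability. Since $k=n-1$, the quantity $|\Xi'u_j|$ has a positive limit for $j\le k$ and tends to zero for $j=n$.

*Case $\kappa=0$.* The inequality $\sum_{i\le k}B_i(w)\le\sum_{i\le k}B_i$ reads
$$E\sum_{j\le n}(1-w_j)^2\frac{|\Xi'u_j|^2}{\mu_j}\le E\frac{|\Xi'u_n|^2}{\mu_n}.$$
The right side tends to zero by bounded convergence.

*Case $\kappa=1$.* Completing the square shows that $n^{-1}\{\sum_{i\le k}B_i(w)+\beta V(w)\}$ equals a term free of $w$, plus
$$E\|K_0^{1/2}(F_w-K_0^{-1})\Xi\|_{HS}^2+\frac{\beta^2}{d}E\operatorname{tr}(\Omega_dF_wK_0F_w).$$
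For the FPCA matrix $F$ both terms tend to zero. This is because $F\Xi\to K_0^{-1}\Xi$, while each moment of $\|F\|\le\|\Omega_d^{-1}\|/\beta$ is bounded for large $d$. Hence $(F_w-F)\Xi\to0$ in probability. Its squared Hilbert–Schmidt norm is at least $\sum_{j\le k}(1-w_j)^2|\Xi'u_j|^2/\mu_j^2$.

In both cases $w_j\to1$ in probability for $j\le k$. This remains true when $\beta$ is an independent exponential variable. The law of $K_0$ is then equivalent to Lebesgue measure on the positive definite matrices. Write
$$K=\Omega_d^{1/2}(\Xi_d\Xi_d'+\beta I)\Omega_d^{1/2},\qquad\Xi_d=\Omega_d^{-1/2}\Xi.$$
Condition on $\Omega_d$, and recall that linear changes of variables act continuously on $L^1$. It follows that the law of $K$ tends to that of $K_0$ in total variation.

Thus $w_j=1$ almost everywhere for $j\le k$. Then $V(w)\le V$ forces $w_n=0$ almost everywhere. Finally, $K$ has a density under every $\Gamma$ of rank at least $n$. ∎

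### A.4. Proof of Theorem 4

In this proof $C$ may depend on $\Gamma$ and $k$. Let $P$ and $\hat P$ project onto the first $k$ eigenfunctions of $\Gamma$ and $\Gamma_n$. Put $\hat Q=I-\hat P$ and $\delta=\|\Gamma_n-\Gamma\|$. For large $n$, each moment of $n^{1/2}\delta$ and of $1/\hat\lambda_k$ is bounded. Also $\|\hat P-P\|\le C\delta$ (Davis and Kahan (1970)).

With $D=W-\hat P$, the gain in the first term of (A.1) is
$$E\{2\langle D\theta,\Gamma^\kappa\hat Q\theta\rangle-\|D\theta\|_\kappa^2\}.\tag{A.8}$$

(i) For $\tilde\theta_k$, the operator $n^{1/3}D$ is uniformly bounded. It converges in probability to $c^2r_\infty^{25}\Gamma(I-P)/\operatorname{tr}\Gamma$, where
$$r_\infty=\min(\lambda_k-\lambda_{k+1},\lambda_{k+1})/\operatorname{tr}\Gamma>0.$$
So $n^{1/3}$ times (A.8) converges to a positive multiple of $\sum_{j>k}\lambda_j^{1+\kappa}\langle\theta,v_j\rangle^2$. Moreover, (A.8) is nonnegative, by Theorem 2 with $\sigma\to0$. The term in $\sigma^2$ follows from (3.2) at $\theta=0$ and Fatou's lemma.

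(ii) Write $D=D_1+D_2$, according as $j\le k$ or $j>k$. For an operator $T$, put $\|T\|_\kappa=\|\Gamma^{\kappa/2}T\|_{HS}$, with inner product $\langle\cdot,\cdot\rangle_\kappa$. Set
$$\mathsf a^2=\|D_1\|_\kappa^2=\sum_{j\le k}(1-w_j)^2\gamma_j,\qquad\mathsf b^2=\sum_{j>k}w_j^2\gamma_j/\hat\lambda_j.$$
By Cauchy–Schwarz,
$$\|D_2h\|_\kappa\le\mathsf b\,\|\Gamma_n\|^{1/2}\|\hat Qh\|.\tag{A.9}$$

Let $\mathcal E=\{\delta\le n^{-1/3}\}$. Its complement has probability smaller than any power of $1/n$. By (A.3), $E\mathsf a^2\le Cn$. Hence $E(\mathsf a\,\chi1_{\mathcal E^c})=O(n^{-3})$ for any $\chi$ with bounded fourth moment. Put
$$a=(E\mathsf a^21_{\mathcal E})^{1/2}+n^{-2},\qquad b=(E\mathsf b^2)^{1/2}.$$
Since $1-w_j^2\le2|1-w_j|$, the inequality $V(w)\le V$ gives
$$b^2\le E\sum_{j\le k}(1-w_j^2)\gamma_j/\hat\lambda_j\le Ca.\tag{A.10}$$

Summing $B_i(w)\le B_i$ over $i\le k$ gives $E\|DP\|_\kappa^2\le2E\langle DP,\hat QP\rangle_\kappa$. Now
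$$\langle D_1P,\hat QP\rangle_\kappa=\sum_{j\le k}(w_j-1)\langle\hat Q\Gamma^\kappa\hat v_j,\hat QP\hat v_j\rangle,$$
and both vectors in each inner product have norm at most $C\delta$. On $\mathcal E$, the $\gamma_j$ with $j\le k$ are bounded below, so this sum is at most $C\mathsf a\delta^2$. On $\mathcal E^c$, it is at most $C\mathsf a$. By (A.9), the contribution of $D_2$ is at most $C\mathsf b\|\Gamma_n\|^{1/2}\delta^2$. Thus
$$E\|DP\|_\kappa^2\le C(a+b)/n.$$

On $\mathcal E$, for large $n$, we have $\mathsf a/2\le\|D_1P\|_\kappa\le\|DP\|_\kappa+C\mathsf bn^{-1/3}$. Consequently
$$a^2\le C\{(a+b)n^{-1}+b^2n^{-2/3}\}.$$
With (A.10), this yields $a\le Cn^{-2/3}$ and $b\le Cn^{-1/3}$. Finally, (A.8) is at most $C(a+b)\|\theta\|^2$, and $V-V(w)\le Ca$. ∎

### A.5. Proof of Theorem 5

Given the curves, $\hat b_j=b_j+e_j$, where $b_j=\langle\theta,\hat v_j\rangle$, $e_j=\sigma g_j(n\hat\lambda_j)^{-1/2}$, and $g_j$ is standard normal. For $j>k$, the weight of $\tilde\theta_k$ satisfies $0\le w_j\le\eta\hat\lambda_j/t\le1/2$.

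Let $\mathcal B_j$ be the event that (4.1) holds and $|e_j|>|\hat b_j|/4$. If $|e_j|\le|\hat b_j|/4$, then
$$|w_j\hat b_j-b_j|=|e_j-(1-w_j)\hat b_j|\ge|e_j|.$$
So the replacement increases the loss by at most $e_j^21_{\mathcal B_j}$.

Since $\hat\lambda_j\hat b_j^2=(u_j'y)^2\le|y|^2$, the event $\mathcal B_j$ is empty unless $\Lambda_j\le n$. On that event,
$$\sigma^2g_j^2>\Lambda_j|y-u_ju_j'y|^2/16.$$
The last squared norm is independent of $g_j$ and stochastically larger than $\sigma^2\chi_{n-1}^2/n$. Using $E(g_j^21_{\{g_j^2>u\}})\le Ce^{-u/4}$, we obtain, when $\Lambda_j\le n$,
$$E_{\mathcal X}(e_j^21_{\mathcal B_j})\le\frac{C\sigma^2}{n\hat\lambda_j}\Big(1+\frac{\Lambda_j}{32n}\Big)^{-(n-1)/2}\le\frac{C\sigma^2}{n\hat\lambda_j}e^{-\Lambda_j/200}.$$
For $C_0\ge200\cdot47$ we have $e^{-\Lambda_j/200}\le n^{-C_0/200}r^{47}\hat\lambda_j/t$. A large enough absolute constant $C_0$ therefore gives
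$$\sum_{j>k}E_{\mathcal X}(e_j^21_{\mathcal B_j})\le\frac{\sigma^2s}{4nt}.\tag{A.11}$$
In expectation this is at most half the margin in (3.2), which proves the first assertion.

For (4.2), we bound the squared error of each coefficient.

- For $j\le k$, it is at most $2e_j^2+2s^2b_j^2$, and $s^2b_j^2\le\langle\Gamma_n\theta,\theta\rangle/(n\hat\lambda_j)$.
- For $k<j\le k'$, it is at most $2e_j^2+2\Lambda_j|y|^2/(n\hat\lambda_j)$, and $E_{\mathcal X}|y|^2=\sigma^2+\langle\Gamma_n\theta,\theta\rangle$.
- For $j>k'$, it is at most $2b_j^2+2w_j^2e_j^2+e_j^21_{\mathcal B_j}$, because $|e_j|\le|\hat b_j|/4$ implies $|e_j|\le|b_j|/3$.

Add these bounds and the squared norm of the part of $\theta$ in the kernel of $\Gamma_n$. Then use (A.11) and $\sum_{j>k}w_j^2E_{\mathcal X}e_j^2\le\sigma^2/(nt)$. ∎

### A.6. Technical lemmas

**Lemma A.1.** *Let $x_1,\dots,x_N$, $N\ge n$, be independent $N(0,\lambda_jI_n/n)$ vectors with $\lambda_j>0$. Let $(\mu_l,u_l)$ be the ordered eigenelements of $K=\sum_jx_jx_j'+\alpha I$. If $\psi\ge0$ is nondecreasing, then*
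$$E\Big(\sum_j\psi(\lambda_j)x_jx_j'\ \Big|\ K\Big)=\sum_ld_l\mu_lu_lu_l',\qquad d_1\ge\dots\ge d_n\ge0,$$
*where the $d_l$ are functions of the eigenvalues of $K$.*

**Proof.** Order the $\lambda_j$ decreasingly. Put $\Psi=\operatorname{diag}(\psi(\lambda_j))$ and $M_0=-(n/2)\operatorname{diag}(\lambda_j^{-1})$; both have nonincreasing diagonals. For an ordered diagonal $N\times N$ matrix $D$, let $\mathbb P_D$ be the law on orthogonal matrices $O=(f_1,\dots,f_N)$ whose density with respect to Haar measure is proportional to $\exp\operatorname{tr}(M_0ODO')$.

The density of $Z=(x_1,\dots,x_N)$ is proportional to $\exp\operatorname{tr}(M_0Z'Z)$. Given $K$, its right singular vectors are therefore distributed as $f_1,\dots,f_n$ under $\mathbb P_D$, with $D=\operatorname{diag}(\mu_1-\alpha,\dots,\mu_n-\alpha,0,\dots,0)$. Changing the signs of columns removes the off-diagonal terms. The asserted formula thus holds with
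$$d_l=(1-\alpha/\mu_l)\,\mathbb E_D(f_l'\Psi f_l).$$
It suffices to show that the last expectation is nonincreasing in $l$. It is continuous in $(M_0,D)$. So we may assume that $M_0$ has simple spectrum, and we need only treat almost every $D$.

Let $M_u$, $u\ge0$, be standard Brownian motion on the symmetric matrices with the Hilbert–Schmidt inner product, started at $M_0$. The density of $M_1$ is proportional to $\exp\{\operatorname{tr}(M_0M)-\operatorname{tr}M^2/2\}$. Given its eigenvalues $D$, its eigenvectors therefore have law $\mathbb P_D$.

We use the one-particle case of the eigenvector moment flow (Bourgade and Yau (2017, Sections 2 and 3)), which in our normalization says the following. The eigenvalues $D_1(u)>\dots>D_N(u)$ of $M_u$ almost surely never meet. Let $f_l(u)$ be the eigenvectors, and let $g_l(u)$ be the conditional expectation of $f_l(u)'\Psi f_l(u)$ given the eigenvalue paths. Then
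$$\dot g_l=\sum_{j\ne l}a_{lj}(g_j-g_l),\qquad a_{lj}=\frac1{2(D_l-D_j)^2}.$$

The differences $\delta_l=g_l-g_{l+1}$ solve a linear system. The coefficient of $\delta_{l'}$ in $\dot\delta_l$ is
$$\sum_{j\le l'}(a_{lj}-a_{l+1,j})\quad\text{if }l'<l,\qquad\sum_{j>l'}(a_{l+1,j}-a_{lj})\quad\text{if }l'>l.$$
Both are nonnegative, by the ordering of the $D_j$. A linear system with continuous coefficients that are nonnegative off the diagonal preserves the nonnegative orthant. Since $\delta_l(0)\ge0$, we get $\delta_l(1)\ge0$. Taking expectations given $D(1)$, which has a positive density, completes the proof. ∎

The remaining lemmas use the notation of Section A.2.

**Lemma A.2.** *Almost surely on $\{r>0\}$, the following hold.*

(a) $\zeta\le tq$, $\ p\le\omega/(rt)$, *and* $\ pq\le U/(rt)^2$.

(b) $S\ge d_kr\xi_k^2/(4t)$ *and* $S'\le t^2S+d_kU$.

(c) $G\ge0$, $\ q\zeta\ge r^9m^2/(128\omega)$, *and* $\ \lambda^\kappa q\zeta+G\ge\min(\lambda^\kappa,d_k)\,r^5m/32$.

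**Proof.** Almost surely all $\xi_l$ are nonzero, and then $\mu_1>\nu_1>\mu_2>\dots>\mu_n>\nu_n>0$. By (H.3),
$$\mu_k-\mu_{k+1}\ge rt,\qquad\mu_k>\nu_k>\nu_k-\nu_n\ge rt.\tag{A.12}$$
Put $z_j=(u_j'x)^2$.

(a) Since $x'K^{-1}x<1$, we have $q\ge\sum_{j>k}z_j/\mu_j\ge\zeta/t$. Also $p\le\omega/\mu_k$.

Consider the probability measure with mass $z_j/\mu_j$ at each $\mu_j$ and the remaining mass at $0$. Its variance is $x'Kx-\omega^2=U$. It gives mass $p$ to $[\mu_k,\infty)$ and mass $q$ to $[0,\mu_{k+1}]$. Hence $U\ge pq(rt)^2$.

(b) The identity $(\mu_j-A)u_j=(u_j'x)x$ gives the usual formula for a rank-one update,
$$(u_ju_j'x)_l=\xi_lz_j/(\mu_j-\nu_l).$$
Thus $(Fx)_l=\xi_lT_l$ and $(\Pi x)_l=\xi_lh_l$, where
$$T_l=\sum_{j\le k}\frac{z_j}{\mu_j(\mu_j-\nu_l)},\qquad h_l=\sum_{j>k}\frac{z_j}{\mu_j-\nu_l}=1-\sum_{j\le k}\frac{z_j}{\mu_j-\nu_l}=q-\nu_lT_l.$$
We read off two facts.

- For $l\le k$, we have $h_l<0$, so $\nu_lT_l=q+|h_l|$.
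- For $l\ge k$, we have $T_l\ge p/t$, and $h_l$ increases with $l$.

In particular $T_k\ge\max(p,q)/t\ge1/(2t)$. The term $l=k$ of $S$, with (A.12), gives the first bound. The second follows from $h_l^2\le t^2T_l^2+1_{\{l>k\}}$ and from $d_l\le d_k$ for $l>k$.

(c) All $T_l$ are positive, and $h_l$ changes sign at most once, from negative to positive. Hence the partial sums
$$G_l=-\sum_{j\le l}\nu_j\xi_j^2T_jh_j$$
first increase and then decrease. Because $FK\Pi=0$, the last of them is $G_n=-x'FA\Pi x=p\zeta$. So all $G_l$ are nonnegative, and $G_l\ge\min(G_k,p\zeta)$ for $l\ge k$. Summation by parts, with $d_{n+1}=0$, gives
$$G=\sum_l(d_l-d_{l+1})G_l\ge d_k\min(G_k,p\zeta)\ge0.\tag{A.13}$$

Next, by (A.12),
$$h_n-h_k=\sum_{j\le k}\frac{z_j(\nu_k-\nu_n)}{(\mu_j-\nu_k)(\mu_j-\nu_n)}\ge pr,\qquad h_n-h_k\ge h_n\ge1-p/r.$$
Considering $p\le r/2$ and $p>r/2$ separately, we get $h_n-h_k\ge r^2/2$. Therefore
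$$\zeta\ge m(h_k^2+h_n^2)\ge r^4m/8.\tag{A.14}$$

If $\omega\le rt/2$, then $q\ge1/2\ge m/\omega$. Otherwise $q\ge\zeta/t\ge r^5m/(16\omega)$. In either case (A.14) gives the second assertion.

The third assertion follows from (A.14) when $q\ge r/4$. When $q<r/4$, we have $p\ge3/4$, $\nu_kT_k\ge3r/4$ and $|h_k|\ge r/2$. So $G_k\ge3r^2m/8$ and $p\zeta\ge3r^4m/32$, and (A.13) applies. ∎

**Lemma A.3.** *Let $E^\circ$ denote expectation given $(A,\omega)$. For $b\ge2$, with $C$ depending only on $b$,*

(a) $E^\circ(r^bU)\le Ct\,E^\circ(r^{b-2}\xi_k^2)$;

(b) $E^\circ(r^bU)\le C(t\omega/n)\,E^\circ r^{b-2}$;

(c) $(\omega/n)E^\circ r^{b+4}\le CE^\circ(r^bm)$;

(d) $(\omega/n)^2E^\circ r^{b+8}\le CE^\circ(r^bm^2)$.

**Proof.** Fix $l\ne l'$ and write $(\xi_l,\xi_{l'})=\varrho(\cos\vartheta,\sin\vartheta)$. Given $A$, $\varrho$ and the other coordinates, $\vartheta$ is uniform and $t$ is constant. Since $\|\partial_\vartheta K\|\le2\omega\le2t$, Weyl's inequality and (H.3) give $|\partial_\vartheta r|\le4$.

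Integrating the derivative of $r^b\sin2\vartheta\cos2\vartheta$ over the circle gives
$$2\int r^b\le4\int r^b\sin^22\vartheta+4b\int r^{b-1}|\sin2\vartheta|\le\int r^b+(4+4b^2)\int r^{b-2}\sin^22\vartheta.$$
As $\varrho^2\sin^22\vartheta\le4\min(\xi_l^2,\xi_{l'}^2)$, we conclude that
$$E^\circ(r^b\xi_l^2)\le CE^\circ\{r^{b-2}\min(\xi_l^2,\xi_{l'}^2)\}.\tag{A.15}$$
This is trivially true for $l=l'$ as well.

Multiply (A.15) by $\nu_l$ and sum over $l$, using $\operatorname{tr}A\le t$. Taking $l'=k$ gives (a), and averaging over $l'$ gives (b).

Averaging (A.15) over $l$, with $l'=k$, gives $(\omega/n)E^\circ r^{b+4}\le CE^\circ(r^{b+2}\xi_k^2)$. A further application with $(l,l')=(k,n)$ gives (c).

Finally, (c) and Cauchy–Schwarz yield
$$(\omega/n)E^\circ r^{b+8}\le CE^\circ(r^{b+4}m)\le C(E^\circ r^{b+8})^{1/2}\{E^\circ(r^bm^2)\}^{1/2},$$
which is (d). ∎

**Lemma A.4.** $J(43)\le C\{J^*(40)+n^{-1}J(42)\}$.

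**Proof.** If $\kappa=0$, then $d_k=(\nu_k-\alpha)/\nu_k\ge(\nu_k-\nu_n)/t\ge r$, and the claim is immediate. Let $\kappa=1$. We integrate by parts twice.

*Integration in $x$.* Take $f=r^{43}\omega/\{t(t+\lambda)\}$. The Gaussian identity for the field $fx$ is
$$\lambda Ef=E(\omega f)-(\lambda/n)E(x\cdot\nabla f).$$
By (H.3), $|x\cdot\nabla f|\le Cr^{42}\omega/\{t(t+\lambda)\}$. Since $\omega\le t$,
$$J(43)=E\{(t+\lambda)f\}\le2E\frac{r^{43}\omega}{t+\lambda}+\frac CnJ(42).\tag{A.16}$$

*Integration in the other vectors.* Define two functions of $(\nu_1,\dots,\nu_n)$ by
$$\Phi=E\Big(\frac{r^{41}\omega}{t^2(t+\lambda)}\Big|A\Big),\qquad\Phi_1=E\Big(\frac{r^{40}\omega}{t^2(t+\lambda)}\Big|A\Big).$$
Put $t_A=\operatorname{tr}A\le t$. Since $|\partial r/\partial\nu_l|\le3/t$, the function $\Phi$ is locally Lipschitz and $t_A|\partial_l\Phi|\le C\Phi_1$.

Let $a_l$ be the unit eigenvectors of $A$, and let $\bar\nu$ be the mean of $\nu_k,\dots,\nu_n$. Set
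$$M=\sum_lm_la_la_l',\qquad m_l=\Phi\,(\nu_l-\bar\nu)1_{\{l\ge k\}}.$$
Then $\operatorname{tr}M=0$. For $j\ne i$, differentiating the eigenvalues and eigenvectors of $A$ with respect to $x_j$, as in Stein (1986), gives
$$E(x_j'Mx_j)=\frac{\lambda_j}{n}E\operatorname{div}_{x_j}(Mx_j)=\frac{\lambda_j}{n}E\sum_l(a_l'x_j)^2\mathcal D_l,\tag{A.17}$$
where
$$\mathcal D_l=2\partial_lm_l+\sum_{l'\ne l}\frac{m_l-m_{l'}}{\nu_l-\nu_{l'}}.$$
This integration by parts is legitimate. Repeated eigenvalues occur on a set of codimension two, which almost every coordinate line avoids. The matrix $M$ is bounded, and its derivatives are bounded by a polynomial times the reciprocal of the smallest eigenvalue gap. That bound is integrable, because the Wishart eigenvalue density contains the Vandermonde factor.

For $l<k$,
$$\mathcal D_l=-\sum_{l'\ge k}\frac{m_{l'}}{\nu_l-\nu_{l'}}\le0,$$
since the $m_{l'}$ sum to zero and are ordered like $1/(\nu_l-\nu_{l'})$. For $l\ge k$, every divided difference is at most $\Phi$. So $\mathcal D_l\le(n+1)\Phi+2t_A|\partial_l\Phi|\le Cn\Phi_1$.

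Use (A.17) when $\lambda_j\le\lambda$, and the bound $m_l\le t_A\Phi_1$ when $\lambda_j>\lambda$. With $\psi(u)=\min(1,u/\lambda)$, both cases give
$$E(x_j'Mx_j)\le CE\Big\{(\lambda+t_A)\Phi_1\,\psi(\lambda_j)\sum_{l\ge k}(a_l'x_j)^2\Big\}.$$
Sum over $j\ne i$. On the left, (A.12) gives
$$E\operatorname{tr}(MA)=E\Big\{\Phi\sum_{l\ge k}(\nu_l-\bar\nu)^2\Big\}\ge\frac12E\{\Phi(\nu_k-\nu_n)^2\}\ge\frac12E\frac{r^{43}\omega}{t+\lambda}.$$
On the right, the conditional expectation of $\sum_{j\ne i}\psi(\lambda_j)(a_l'x_j)^2$ given $A$ is at most $\nu_l\min(1,d_l/\lambda)$. Since $d_l\le d_k$ for $l\ge k$, the right side is at most
$$CE\{(\lambda+t_A)t_A\Phi_1\min(1,d_k/\lambda)\}\le CJ^*(40).$$
Substitution in (A.16) completes the proof. ∎
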